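\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs Relating Approximate Description Length to Covering Numbers and VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Katzhendler \cite{DK} compared Approximate Description Length (ADL) with the classical measures of the complexity of a function class. They proved that covering numbers and VC dimension essentially determine the ADL of real valued classes, and that no choice of norm extends this to vector valued classes.

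We give simpler, self-contained proofs of both parts. For real valued classes, an induction whose step uses one cover and one fair coin replaces the infinite telescoping estimator. For vector valued classes, one application of the pigeonhole principle per direction replaces the Hadamard matrices, random sketches and volume estimates. It also lowers the dimension needed for a general norm from $d^4$ to $O(d^3)$.
\end{abstract}

\section{Introduction}

Neural networks often generalize from fewer examples than they have parameters, and one way to account for this is to bound the norms of their weights. Daniely and Granot \cite{DG} introduced Approximate Description Length for this purpose. For networks of constant depth and width $d$, with suitably smooth activations, spectral norms $O(1)$ and Frobenius norms at most $R$, it gave a sample complexity of $\tilde O(dR^2/\varepsilon^2)$. Earlier methods gave $\tilde O(d^2R^2/\varepsilon^2)$.

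Both a cover and an approximate description represent a function by a few bits. The second is randomized and has to be \emph{unbiased}. Daniely and Katzhendler \cite{DK} found the price of this requirement. Their main result is that for real valued functions it is only a constant factor: log-covering numbers $d/\varepsilon^{2-\alpha}$ imply ADL $O(d)$. For vector valued functions, in contrast, the price is unbounded. We know of no proofs of these results other than the original ones, and this paper provides simpler ones. The only outside result that we use, beyond textbook inequalities, is the Sauer--Shelah lemma, and it is needed only for VC classes.

\subsection{Notation}
Logarithms are to base $2$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_\alpha$ hides a constant depending only on $\alpha$. For a distribution $\DD$ on a finite set $A$ and $f\in\reals^A$, let $\norm{f}_\DD^2=\E_{x\sim\DD}f(x)^2$. All classes are nonempty. A subset of $\reals^n$ is regarded as a class of functions from a single point to $\reals^n$.

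\subsection{Covering Numbers and VC Dimension}

\begin{definition}[Covering numbers]
Let $\HH\subset\reals^\XX$ and let $\DD$ be a distribution on a finite $A\subset\XX$. A set $G\subset\reals^A$ is an $\varepsilon$-cover if every $h\in\HH$ has some $g\in G$ with $\norm{h-g}_\DD\le\varepsilon$. The least size of an $\varepsilon$-cover is $\NN(\HH,\DD,\varepsilon)$. Its supremum over uniform distributions on sets of at most $m$ points is $\NN(\HH,m,\varepsilon)$.

For $\HH\subset\reals^n$ and a norm $\norm{\cdot}_L$, the least number of $L$-balls of radius $\varepsilon$ that cover $\HH$ is $\NN_L(\HH,\varepsilon)$.
\end{definition}

\begin{definition}[VC dimension]
For $\HH\subset\{0,1\}^\XX$, let $\VC(\HH)$ be the supremum of the sizes of finite sets $A\subset \XX$ with $\HH|_A=\{0,1\}^A$.
\end{definition}

The Sauer--Shelah lemma \cite{Sauer,Shelah} states that if $\VC(\HH)=d\ge1$ and $t\ge d$, then $\HH$ has at most $(et/d)^d$ restrictions to any set of at most $t$ points.

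ADL is defined with respect to all distributions on a finite set, so we need covers for all of them. The next lemma supplies these.

\begin{lemma}\label{lem:covers}
Let $\HH\subset[0,1]^\XX$, $d\ge1$ and $0<\varepsilon\le1$, and let $\DD$ be a distribution on a set $A$ of at most $m$ points.
\begin{enumerate}
\item[(a)] If $\HH$ is binary and $\VC(\HH)=d$, then $\log\NN(\HH,\DD,\varepsilon)\lesssim d\log(2/\varepsilon)$.
\item[(b)] If $0<p<2$ and $\log\NN(\HH,m,\eta)\le d\eta^{-p}$ for all $0<\eta\le1$, then $\log\NN(\HH,\DD,\varepsilon)\lesssim d\varepsilon^{-p}\log(2/\varepsilon)$.
\end{enumerate}
\end{lemma}

Part (a) is Dudley's elementary bound \cite{Dudley}, which we use where \cite{DK} cites Haussler's packing theorem \cite{Haussler}. Part (b), which can also be deduced from \cite{MV}, only reconciles the definitions. The proof in \cite{DK} needs such a step as well, since it tacitly takes its covers with respect to the distribution under which the variance is measured. A reader who defines covering numbers over all distributions can skip it.

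\subsection{Approximate Description Length}

We use the version of ADL from \cite{DK}, in which the variance is averaged over the domain.

\begin{definition}[Compressor]
Let $\HH\subset\reals^\XX$ and let $\DD$ be a distribution on a finite $A\subset\XX$. A $(\sigma,k)$-compressor for $(\HH,\DD)$ consists of a decoder, which assigns $v_w\in\reals^A$ to each $w\in\{0,1\}^*$, and a random string $W$ for each $h\in\HH$, such that
\[
\E\, v_W=h|_A,\qquad \E\norm{v_W-h}_\DD^2\le\sigma^2,\qquad \E\,\len(W)\le k .
\]
For $\HH\subset\reals^n$ the decoder takes values in $\reals^n$, and the middle condition is that $\E\inner{u,v_W-h}^2\le\sigma^2$ for every Euclidean unit vector $u$.
\end{definition}

\begin{definition}[ADL]
$\ADL(\HH,m)$ is the infimum of the $k$ such that $(\HH,\DD)$ has a $(1,k)$-compressor for every distribution $\DD$ on every set of at most $m$ points. We put $\ADL(\HH)=\sup_m\ADL(\HH,m)$. For $\HH\subset\reals^n$, $\ADL(\HH)$ is the infimum of the $k$ such that $\HH$ has a $(1,k)$-compressor.
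\end{definition}

We need one upper bound and one lower bound, both for cubes. The first is randomized rounding.

\begin{lemma}\label{lem:round}
Let $\HH\subset[0,1]^\XX$ and let $\DD$ be a distribution on a finite set $A$. For every integer $t\ge1$, $(\HH,\DD)$ has a $(2^{-t},t|A|)$-compressor. Also, the set $[0,1]^n\subset\reals^n$ has ADL at most $n$.
\end{lemma}

\begin{lemma}\label{lem:cube}
Let $r\ge1$ and fix vectors $v_w\in\reals^r$ for $w\in\{0,1\}^*$. Suppose that each $s\in\{\pm1\}^r$ has a random string $W$ with $\E\, v_W=s$, $\E\norm{v_W-s}_2^2\le4r$ and $\E\,\len(W)\le k$. Then $k\ge r/80$.
\end{lemma}

Lower bounds of this kind are familiar in gradient compression \cite{SSR}. Our proof is the usual exponential moment bound for an adaptively chosen sub-Gaussian variable (compare \cite{RZ}).

\subsection{Our Contribution: Simpler Proofs}

The four theorems below are due to Daniely and Katzhendler \cite[Theorems 1.12, 1.13, 4.2 and 1.15]{DK}, apart from the improvements that we point out. The first concerns binary classes.

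\begin{theorem}\label{thm:vc}
Every $\HH\subset\{0,1\}^\XX$ satisfies $\VC(\HH)/80\le\ADL(\HH)\lesssim\VC(\HH)$.
\end{theorem}

Its upper bound is an instance of the main theorem.

\begin{theorem}\label{thm:cover}
Let $0<\alpha<2$, $d\ge1$ and $\HH\subset[0,1]^\XX$. If $\log\NN(\HH,m,\varepsilon)\le d/\varepsilon^{2-\alpha}$ for all $0<\varepsilon\le1$, then $\ADL(\HH,m)\lesssim_\alpha d$. In particular, if the hypothesis holds for all $m$, then $\ADL(\HH)\lesssim_\alpha d$.
\end{theorem}

The original proof expands $h$ in an infinite telescoping series along a sequence of covers, and samples one term from a tuned distribution. It sums separate series for the mean, the length and the variance, and then reduces the variance by averaging independent copies. This is a randomized multilevel estimator of the type introduced by McLeish \cite{McLeish} and by Rhee and Glynn \cite{RG}, which has since been used for gradient compression \cite{ZHL}.

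We begin instead with a compressor that is already unbiased, and make it cheaper. Let $Y$ be an unbiased estimate of $h$, and let $g$ be a cover point near $h$. Output
\[
g\qquad\text{or}\qquad 2Y-g,\qquad\text{each with probability }1/2 .
\]
This is again unbiased, and $Y$ is sent only half of the time. The standard deviation grows by a factor of about $\sqrt2$. Since $(\sqrt2)^p<2$ for $p<2$, a bound of the form $Cd\sigma^{-p}$ on the length is preserved, and the theorem follows by induction. No series or averaging is needed.

The step is related to the induced compressor of Horv\'ath and Richt\'arik \cite{HR}, which adds an unbiased estimate of the residual to a biased approximation. Here $Y$ describes $h$ itself, so the class stays fixed and the step can be repeated. When unrolled, our estimator also involves many scales. The simplification is that the proof handles only one.

The remaining two theorems concern vector valued classes.

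\begin{theorem}\label{thm:infty}
For every $\alpha>0$ and integer $d\ge1$ there are $n\lesssim_\alpha d^{2+2/\alpha}$ and $\HH\subset[0,1]^n$ such that $\log\NN_\infty(\HH,\varepsilon)\le\varepsilon^{-\alpha}$ for all $\varepsilon>0$, while $\ADL(\HH)\ge d$.
\end{theorem}

\begin{theorem}\label{thm:norm}
For every integer $K\ge1$ there is $C_K$ with the following property. Let $d\ge1$ be an integer and let $n\ge C_Kd^3$. Let $\norm{\cdot}_L$ be a norm on $\reals^n$ such that $\log\NN_L(S,1)\le Kk$ whenever $S\subset\reals^n$, $k\ge1$ and $\ADL(S)\le k$. Then some $\HH\subset[0,1]^n$ has $\log\NN_L(\HH,\varepsilon)\le\varepsilon^{-2}$ for all $\varepsilon>0$, while $\ADL(\HH)\ge d$.
\end{theorem}

Theorem \ref{thm:norm} assumes the covering bound at a single scale, and needs dimension $O(d^3)$ where \cite{DK} takes $d^4$. Section \ref{sec:norm} compares the two statements in detail.

We keep the plan of \cite{DK}, which is to span a cube by orthonormal vectors of small $L$-norm. They obtain these vectors from Hadamard matrices for Theorem \ref{thm:infty}. For Theorem \ref{thm:norm} they bound the ADL of a Euclidean ball by random sketches, and then estimate the volumes of successive sections of a convex body. We obtain the vectors for both theorems as differences of grid points, by a pigeonhole argument in the manner of Beck's partial coloring \cite{Beck}.

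\section{Proofs of the Preliminary Lemmas}

\subsection{Proof of Lemma \ref{lem:covers}}
\begin{proof}
We use Dudley's sampling argument. Let $F\subset\HH|_A$ be a maximal set whose pairwise $\norm{\cdot}_\DD$-distances exceed $\varepsilon$. It is a finite $\varepsilon$-cover. Write $\log|F|=dy$. We may assume $y\ge1$.

Let $\PP$ be the empirical distribution of $t=\lceil 8dy/\varepsilon^2\rceil\le 9dy/\varepsilon^2$ independent draws from $\DD$. Since $e^{-z}\le1-z/2$ on $[0,1]$, Markov's inequality gives, for distinct $f,g\in F$,
\[
\Pr\big(\norm{f-g}_\PP\le\varepsilon/2\big)\le e^{t\varepsilon^2/4}\,\E e^{-t\norm{f-g}_\PP^2}\le e^{t\varepsilon^2/4}(1-\varepsilon^2/2)^t\le|F|^{-2}.
\]
So we can fix a sample for which all these distances exceed $\varepsilon/2$.

In case (a), the Sauer--Shelah lemma gives $|F|\le(et/d)^d$.

In case (b), at most $d$ points occur $t/d$ times or more in the sample. On them, a grid of at most $(3/\varepsilon)^d$ functions approximates $\HH$ pointwise within $\varepsilon/4$. Group the other sample points by the interval $[2^j,2^{j+1})$ that contains their multiplicity. There are at most $\log(2t/d)$ groups. On each group, an $\varepsilon/8$-cover for the uniform distribution is an $\varepsilon/4$-cover for $\PP$ conditioned on the group, and there is one of log-size at most $64d\varepsilon^{-p}$. The product of all these covers is an $\varepsilon/4$-cover for $\PP$, so it has at least $|F|$ elements.

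Thus $y\le a\log(25y/\varepsilon^2)$, with $a=1$ in case (a) and $a=65\varepsilon^{-p}$ in case (b). From $\log u\le2\sqrt u$ we get $y\le100a^2/\varepsilon^2$. Substituting this in the logarithm gives $y\lesssim a\log(2/\varepsilon)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
Round each coordinate independently to one of the two neighboring multiples of $1/(2^t-1)$, with the probabilities that preserve its mean. A coordinate takes $t$ bits and has variance at most $\frac14(2^t-1)^{-2}\le4^{-t}$. For $[0,1]^n$ take $t=1$. By independence, the variance in every unit direction is at most $1/4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}
\begin{proof}
Draw $s$ uniformly and then draw its string $W$. We have $\E\inner{s,v_W}=r$ and $\E\norm{v_W}_2^2\le5r$. Hence
\[
Z(s,w)=\tfrac15\inner{s,v_w}-\tfrac1{50}\norm{v_w}_2^2-4\,\len(w)
\]
satisfies $\E Z(s,W)\ge r/10-4k$. For fixed $w$, the inequality $\cosh z\le e^{z^2/2}$ gives $\E_se^{Z(s,w)}\le e^{-4\len(w)}$. By Jensen's inequality,
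\[
e^{r/10-4k}\le\E e^{Z(s,W)}\le\sum_w\E_se^{Z(s,w)}\le\sum_{j\ge0}(2e^{-4})^j<e^{1/20}.
\]
So $4k\ge r/10-1/20\ge r/20$.
\end{proof}

\section{One Dimensional Output}

\subsection{Proof of Theorem \ref{thm:cover}}

Fix $\HH\subset[0,1]^\XX$ and a distribution $\DD$ on a finite set $A$. To make the induction work, we prove a bound at every accuracy.

\begin{theorem}\label{thm:all}
Let $0<p<2$ and $d\ge1$. Suppose that $\log\NN(\HH,\DD,\varepsilon)\le d\varepsilon^{-p}$ for all $0<\varepsilon\le1$. Then $(\HH,\DD)$ has a $(\sigma,Cd\sigma^{-p})$-compressor for every $0<\sigma\le1$, where $C$ depends only on $p$.
\end{theorem}

The following lemma is the inductive step.

\begin{lemma}\label{lem:coin}
If $(\HH,\DD)$ has a $(\sigma,k)$-compressor and an $\varepsilon$-cover of size $N$, then it has a $\big(\sqrt{2\sigma^2+\varepsilon^2},\ k/2+\log N+2\big)$-compressor.
\end{lemma}
\begin{proof}
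Given $h$, use $\lceil\log N\rceil$ bits to name a cover point $g$ with $\norm{g-h}_\DD\le\varepsilon$, and append a fair random bit. If the bit is $0$, stop; the decoder outputs $X=g$. If it is $1$, append an independent encoding of $h$ by the given compressor. The decoder recovers from it that compressor's estimate $Y$, and outputs $X=2Y-g$.

The expected length is at most $\lceil\log N\rceil+1+k/2$. Since $\E Y=h$ on $A$, we have $\E X=h$ on $A$, and
\begin{align*}
\E\norm{X-h}_\DD^2&=\tfrac12\norm{g-h}_\DD^2+\tfrac12\E\norm{2(Y-h)-(g-h)}_\DD^2\\
&=\norm{g-h}_\DD^2+2\E\norm{Y-h}_\DD^2\le\varepsilon^2+2\sigma^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
As $p<2$, we can fix $0<\delta\le1$ such that $\lambda=\sqrt{2+\delta^2}$ satisfies $\lambda^{-p}>1/2$. Define $C>0$ by
\[
C/2+3\delta^{-p}=C\lambda^{-p}.
\]
Call $\sigma$ \emph{good} if there is a $(\sigma,Cd\sigma^{-p})$-compressor. By Lemma \ref{lem:round}, every sufficiently small $\sigma$ is good, because $|A|\lceil\log(1/\sigma)\rceil=o(\sigma^{-p})$ as $\sigma\to0$.

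If $\sigma\le1$ is good, then Lemma \ref{lem:coin} with $\varepsilon=\delta\sigma$ gives a compressor of accuracy $\lambda\sigma$ and expected length at most
\[
\tfrac12Cd\sigma^{-p}+d(\delta\sigma)^{-p}+2\le(C/2+3\delta^{-p})\,d\sigma^{-p}=Cd(\lambda\sigma)^{-p}.
\]
So $\lambda\sigma$ is good. Starting from $\sigma\lambda^{-j}$ with $j$ large, we conclude that every $\sigma\le1$ is good.
\end{proof}

Under the hypothesis of Theorem \ref{thm:cover}, Lemma \ref{lem:covers}(b) gives $\log\NN(\HH,\DD,\varepsilon)\lesssim_\alpha d\varepsilon^{-(2-\alpha/2)}$ for every $\DD$ on at most $m$ points. Theorem \ref{thm:all} with $p=2-\alpha/2$ and $\sigma=1$ now proves Theorem \ref{thm:cover}.\qed

\medskip
Theorem \ref{thm:all} has a converse with the same exponent, by the argument of \cite{DG}. Take a $(\sigma,k)$-compressor with $k\ge1$. By Markov's inequality, the length exceeds $3k$ with probability at most $1/3$, and the error exceeds $2\sigma$ with probability at most $1/4$. The strings of length at most $3k$ therefore decode to a $2\sigma$-cover, and
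\begin{equation}\label{eq:converse}
\log\NN(\HH,\DD,2\sigma)\le3k+1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:vc}}
\begin{proof}
Let $d=\VC(\HH)$. If $d=0$, then $\HH$ is a single function, which the empty string describes. If $1\le d<\infty$, Lemma \ref{lem:covers}(a) gives $\log\NN(\HH,\DD,\varepsilon)\lesssim d/\varepsilon$ for every $\DD$. Theorem \ref{thm:all} with $p=\sigma=1$ then gives $\ADL(\HH)\lesssim d$.

Conversely, suppose that $\HH|_A=\{0,1\}^A$ with $|A|=r\ge1$, and take a $(1,k)$-compressor for the uniform distribution on $A$. Replacing each $v_w$ by $2v_w-\mathbf 1$ gives the hypothesis of Lemma \ref{lem:cube}. Hence $k\ge r/80$.
\end{proof}

\section{Multi-Dimensional Output}

Both separations follow from one statement. It applies to any norm for which exponentially many unit balls cover the unit cube.

\begin{theorem}\label{thm:both}
Let $K,d\ge1$ be integers and let $\beta>0$. Put $q=2^{K+4}$ and $r=80d$, and let $n\ge16q^2r^{2+2/\beta}$. Suppose that a norm $\norm{\cdot}_L$ on $\reals^n$ satisfies $\log\NN_L([0,1]^n,1)\le Kn$. Then some $\HH\subset[0,1]^n$ has $\log\NN_L(\HH,\varepsilon)\le\varepsilon^{-\beta}$ for all $\varepsilon>0$, while $\ADL(\HH)\ge d$.
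\end{theorem}

\subsection{Proof of Theorem \ref{thm:both}}

\begin{proof}
We first find pairwise orthogonal $z_1,\ldots,z_r\in\mathbb Z^n$ with
\begin{equation}\label{eq:z}
\norm{z_i}_\infty\le q,\qquad\norm{z_i}_L\le2q,\qquad\norm{z_i}_2>\sqrt n .
\end{equation}
Fix a cover of $[0,1]^n$ by at most $2^{Kn}$ unit $L$-balls, and suppose that $z_1,\ldots,z_j$ have been found, where $0\le j<r$. Color each $x\in\{0,\ldots,q-1\}^n$ by the first ball that contains $x/q$, together with the integers $\inner{x,z_1},\ldots,\inner{x,z_j}$. Each of these integers takes at most $2q^2n+1\le n^2$ values, and $n^{2r}\le2^{4r\sqrt n}\le2^n$. So there are at most $2^{(K+1)n}$ colors, and some color class has at least $8^n$ points.

Integer vectors satisfy $\norm z_1\le\norm z_2^2$. The number of them with $\norm z_2\le\sqrt n$ is therefore at most
\[
\sum_{z\in\mathbb Z^n}2^{\,n-\norm z_1}=6^n<8^n .
\]
Hence the class contains points $x,y$ with $\norm{x-y}_2>\sqrt n$. As they have the same color, $z_{j+1}=x-y$ is orthogonal to $z_1,\ldots,z_j$ and satisfies \eqref{eq:z}.

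Now put $u_i=z_i/\norm{z_i}_2$ and $c=(\frac12,\ldots,\frac12)$, and define
\[
\HH=\Big\{c+\sum_{i=1}^rs_iu_i\ :\ s\in\{\pm1\}^r\Big\}.
\]
By \eqref{eq:z}, every point of $\HH$ is within $2qr/\sqrt n\le\frac12r^{-1/\beta}$ of $c$, both in $\norm\cdot_\infty$ and in $\norm\cdot_L$. The first bound gives $\HH\subset[0,1]^n$. The second gives $\log\NN_L(\HH,\varepsilon)=0$ for $\varepsilon\ge r^{-1/\beta}$. For smaller $\varepsilon$ we have $\log\NN_L(\HH,\varepsilon)\le\log|\HH|=r\le\varepsilon^{-\beta}$.

Finally, take a $(1,k)$-compressor for $\HH$ and replace each $v_w$ by the vector $(\inner{u_i,v_w-c})_{i\le r}$. Since the $u_i$ are orthonormal, this gives an unbiased estimate of $s$ with variance at most $1$ in each coordinate. Lemma \ref{lem:cube} yields $k\ge r/80=d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:infty}}
\begin{proof}
One $\ell_\infty$-ball of radius $1$ covers $[0,1]^n$. Apply Theorem \ref{thm:both} with $K=1$ and $\beta=\alpha$.
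\end{proof}

\subsection{Proof of Theorem \ref{thm:norm}}\label{sec:norm}
\begin{proof}
By Lemma \ref{lem:round}, $\ADL([0,1]^n)\le n$. The hypothesis then gives $\log\NN_L([0,1]^n,1)\le Kn$. Apply Theorem \ref{thm:both} with $\beta=2$.
\end{proof}

In particular, we may take $n=d^4$ for every $d\ge C_K$. The proof in \cite{DK} also takes $d$ large, but its statement is printed for all $d$ and with $K=1$, while its introduction allows a constant in the hypothesis. Neither reading asks for more than can be proved here.

With $K=1$ exactly, no norm satisfies the hypothesis, so the printed statement holds vacuously for every $d$. Indeed, let $\norm v_L=1$. The empty string and the two one-bit strings describe $S=\{0,3v,6v\}$, so $\ADL(S)\le1$, yet $\NN_L(S,1)=3$.

With $K\ge4$ there are such norms. For example, $\norm x_2/(2\sqrt n)$ qualifies by the proof of \eqref{eq:converse}, since a $(1,k)$-compressor has mean squared Euclidean error at most $n$. In this case a restriction on $d$ is necessary, because the conclusion fails for $n=d=1$. To see this, encode $h\in[0,1]$ by a one-bit string, decoded as $2$, with probability $h/2$, and otherwise by the empty string, decoded as $0$. The variance is $2h-h^2\le1$, so every subset of $[0,1]$ has ADL at most $1/2$.

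\end{document}
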